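# Hardness of Approximating the VC Dimension by Hashing and Voting

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Mossel and Umans that the VC dimension of a set system encoded by a small circuit is $\Sigma_3^p$-hard to approximate within any constant factor below 2. Their proof rests on list decoding of concatenated Reed–Solomon codes. Ours hashes the coordinates into cells, takes a vote in each cell, and applies Chebyshev's inequality. For every fixed $q\ge 2$ and circuits with $N$ inputs, we show that the $q$-ary VC dimension is:

- $\Sigma_3^p$-hard to approximate within $q-N^{-\epsilon}$ for every $0<\epsilon<1/2$,
- approximable in AM within $q-O(\sqrt{(\log N)/N})$, and
- AM-hard to approximate within $N^{1-\epsilon}$ for every $\epsilon>0$.

Mossel and Umans obtained the first item for $\epsilon<1/4$ and prime powers $q$. The other two results are theirs, and we include short proofs.

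## 1. INTRODUCTION

The cost of computing the VC dimension depends on how the set system is presented. For an explicit incidence matrix, Papadimitriou and Yannakakis [18] showed that the problem is LOGNP-complete, and its approximability was studied in [15, 16]. For a circuit that decides membership, Schaefer [20] showed that it is $\Sigma_3^p$-complete.

Mossel and Umans [17] found the approximation threshold of the circuit version. Their main theorem (Theorem 4.1 there) says that the $q$-ary VC dimension is $\Sigma_3^p$-hard to approximate within $q-\epsilon$ for every constant $\epsilon>0$, and, when $q$ is a prime power, within $q-\Omega(N^{-\epsilon})$ for every $\epsilon<1/4$. They also showed that a factor $q$ is achievable in AM, and that a factor $N^{1-\epsilon}$ is still AM-hard.

Their proof of the main theorem, the only one we know of, adds a zero-error disperser to Schaefer's reduction. The difficulty lies in the disperser, which runs the Guruswami–Sudan list decoder for concatenated codes [10]. The proof therefore depends on interpolation with multiplicities, root finding for bivariate polynomials, and an analysis of the inner code. A different code, with weaker parameters, is used when $q$ is not a prime power.

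We keep the reduction and replace the disperser. In the language of coding, the shattered set is the set of positions that reach the receiver intact. An error-correcting code must succeed without knowing these positions. In the reduction, however, the shattered set is fixed *before* we decide what to write on it, and this makes repetition sufficient. The new disperser needs two lemmas, each proved from scratch in a few lines. It treats all $q$ alike and raises the exponent from $1/4$ to $1/2$. By the AM upper bound, no exponent above $1/2$ is possible unless $\Sigma_3^p\subseteq\mathrm{AM}$.

The ingredients have precedents. Senders who know where errors may occur were studied by Bassalygo, Gelfand and Pinsker [3], and Gabizon and Shaltiel [8] connected a related model to zero-error dispersers. Spreading adversarial errors evenly by scrambling the positions appears in work of Lipton [14] and Smith [21]. Our variance calculation is the usual one for pairwise independent sampling [5]. For $q>2$ we use the link between perfect hashing and Elias's channel, in which the receiver learns one symbol that was not sent [7]. We also use prefix pruning, familiar for example from the study of approximable sets [4]. What we add is the observation that these tools suffice for the disperser.

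Section 2 fixes notation. Section 3 builds the disperser and Section 4 gives the reduction. Together they prove the main theorem, using only Chebyshev's inequality, Bertrand's postulate and the $\Sigma_3^p$-completeness of $\mathrm{QSAT}_3$. Sections 5 and 6 are independent of this proof and treat the two companion results. The upper bound in Section 5 has $\sqrt{\log N}$ where [17] states $\log N$, for a reason explained there.

## 2. PRELIMINARIES

Throughout, $q\ge2$ is a fixed integer, $[q]=\{0,\dots,q-1\}$, and $\log$ is to base 2. Implied constants may depend on $q$ and on other parameters declared constant.

**Definition 2.1.** A collection $X\subseteq[q]^U$ *shatters* $T\subseteq U$ if every pattern in $[q]^T$ is the restriction of a member of $X$. The largest size of a shattered set is $VC_q(X)$. We put $VC_q(\emptyset)=-1$.

**Definition 2.2.** Let $C(i,x)$ be a Boolean circuit that takes a *name* $i$ and a *coordinate* $x\in U$, and outputs an element of $[q]$. We write $VC_q(C)$ for the dimension of the collection of all vectors $(C(i,x))_{x\in U}$, and $N$ for the number of input bits of $C$.

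All circuits that we construct have size polynomial in $N$, and output 0 on malformed inputs.

**Definition 2.3.** In the promise problem *$q$-ary VC dimension with gap $g$*, the input is a circuit $C$ and a positive integer $K$. Positive instances have $VC_q(C)\ge K$, and negative instances have $VC_q(C)<K/g$.

A problem is in AM if it has a polynomial-time predicate $R(x,y,z)$, with $|y|$ and $|z|$ polynomial in $|x|$, of the following kind. Call a *challenge* $y$ *answerable* if $R(x,y,z)$ holds for some *answer* $z$. Then all challenges are answerable when $x$ is positive, and at most half are answerable when $x$ is negative.

## 3. A DISPERSER FROM VOTING

We want to attach to each $v\in[q]^n$ a short list of $k$-bit strings. Whenever $X$ shatters a set $T$ of slightly more than $n/q$ coordinates, the lists of the members of $X$ should cover all of $\{0,1\}^k$. Such a map is called a zero-error VC-disperser in [17].

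The idea is clearest for $q=2$. Partition the coordinates into $k$ cells and output the majority bit of each cell. If $T$ holds a majority in every cell, then any output can be forced by choosing the pattern on $T$. We do not know $T$, so we try every partition in a pairwise independent family and list the results.

For larger $q$, holding more than a $1/q$ fraction of a cell does not let us make a chosen symbol the most frequent. It does let us prevent that symbol from being the *least* frequent. So each cell rules out one value, and we first show that this is enough information.

Let $s=\binom q2$. A *test* is a function $\{0,1\}^k\to[q]$ that depends on at most $s$ bits. There are at most $M=q^{2^s}k^s$ tests. Take a prime $p$ with $M\le p\le 2M$, so that $k\le p=k^{O(1)}$. Enumerate all tests, with repetitions, as $\tau_j$ for $j\in\mathbb F_p$.

**Lemma 3.1.** *For every $e\in[q]^{\mathbb F_p}$, the set*
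$$S(e)=\{b\in\{0,1\}^k:\ \tau_j(b)\ne e_j\text{ for all }j\}$$
*has fewer than $q$ elements and can be computed in time polynomial in $k$.*

*Proof.* Let $S_i$ be the set of $b\in\{0,1\}^i$ such that $\tau_j(b)\neq e_j$ for every test $\tau_j$ that depends only on the first $i$ bits. Suppose that $S_i$ contains $q$ distinct strings. For each pair of them, choose a position where they differ. The $q$ strings have distinct restrictions to these at most $s$ positions, so some test $\tau_j$ reading only these positions maps them onto $[q]$. One of them is mapped to $e_j$, a contradiction.

Thus $|S_i|<q$ for all $i$. Every member of $S_{i+1}$ extends a member of $S_i$, so we reach $S_k=S(e)$ in $k$ steps, checking fewer than $2q$ candidates at each step. ∎

Now fix a constant positive integer $d$. Our set of coordinates is $V=\mathbb F_p^d$, of size $n=p^d$. Let $H$ be the set of all $pn$ affine functions $h:V\to\mathbb F_p$. Each $h$ partitions $V$ into *cells* $h^{-1}(j)$, one for each test $\tau_j$.

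**Lemma 3.2.** *If $T\subseteq V$ and $|T|\ge n/q+p\sqrt n$, then some $h\in H$ satisfies $|T\cap h^{-1}(j)|>|h^{-1}(j)|/q$ for all $j$.*

*Proof.* For uniformly random $h\in H$, the values $h(x)$ are uniform and pairwise independent. Hence
$$Z_j=|T\cap h^{-1}(j)|-\frac{|h^{-1}(j)|}{q}=\sum_{x\in V}\Big(\mathbf 1[x\in T]-\frac1q\Big)\,\mathbf 1[h(x)=j]$$
has mean $(|T|-n/q)/p\ge\sqrt n$ and variance less than $n/p$. By Chebyshev's inequality, $\Pr[Z_j\le0]<1/p$. A union bound over the $p$ values of $j$ finishes the proof. ∎

For $v\in[q]^V$ and $h\in H$, let $e(v,h)_j$ be the symbol of $[q]$ that occurs least often in $v$ on the cell $h^{-1}(j)$, with ties going to the smallest symbol. The list attached to $v$ is
$$\mathcal L(v)=\bigcup_{h\in H}S\big(e(v,h)\big).$$
By Lemma 3.1 it has at most $qpn$ elements and can be computed in time polynomial in $k$.

**Theorem 3.1.** *If $X\subseteq[q]^V$ and $VC_q(X)\ge n/q+p\sqrt n$, then every $b\in\{0,1\}^k$ lies in $\mathcal L(v)$ for some $v\in X$.*

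*Proof.* Let $T$ be a largest shattered set, and take $h$ from Lemma 3.2. Given $b$, choose $v\in X$ with
$$v_x=\tau_{h(x)}(b)\qquad\text{for all }x\in T.$$
The symbol $\tau_j(b)$ fills more than a $1/q$ fraction of cell $j$, so it is not the least frequent symbol there. This holds for every $j$, and therefore $b\in S(e(v,h))$. ∎

These lists are longer than those in [17]. Their length, $qn^{1+1/d}$, is still nearly linear in $n$, which is all that the reduction needs.

## 4. $\Sigma_3^p$-HARDNESS

We use Schaefer's reduction [20] in the form given to it by Mossel and Umans. There is one block of coordinates for each value $a$ of the outermost variables. A vector $v$ may appear in that block when every string on its list has a witness.

**Theorem 4.1.** *For every $q\ge2$ and all constants $A>0$ and $0<\epsilon<1/2$, the problem $q$-ary VC dimension with gap $q-AN^{-\epsilon}$ is $\Sigma_3^p$-hard. The same holds for every constant gap $g$ with $1\le g<q$.*

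*Proof.* We reduce from $\mathrm{QSAT}_3$, which asks whether $\exists a\,\forall b\,\exists c\ \phi(a,b,c)$. By adding unused variables, we may assume that $a,b,c\in\{0,1\}^k$, where $k$ is sufficiently large and at least the length of $\phi$. Choose a constant $d$ with
$$\epsilon\Big(1+\frac2d\Big)<\frac12-\frac1d, \tag{1}$$
and take $p,V,n,\mathcal L$ from Section 3. For each $a$, put
$$X_a=\{v\in[q]^V:\ \forall b\in\mathcal L(v)\ \exists c\ \phi(a,b,c)\}.$$

The coordinates of our instance are the pairs in $\{0,1\}^k\times V$. A name is a tuple $(a,v,c_1,\dots,c_D)$, where $D=qpn$, $v\in[q]^V$, and the other entries are in $\{0,1\}^k$. Write $b_1,b_2,\dots$ for the members of $\mathcal L(v)$ in lexicographic order. The name is *valid* if $\phi(a,b_i,c_i)$ holds for all $i\le|\mathcal L(v)|$. Define
$$C\big((a,v,c_1,\dots,c_D),(a',x)\big)=\begin{cases}v_x&\text{if the name is valid and }a'=a,\\0&\text{otherwise.}\end{cases}$$
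This circuit can be built in time polynomial in $k$. Apart from the zero vector, it encodes exactly the vectors that equal a member of $X_a$ on some block $\{a\}\times V$ and vanish elsewhere. We set $K=n$.

**Claim 1.** *If $\phi$ is positive, then $VC_q(C)\ge n$.*

*Proof.* Take $a$ with $\forall b\,\exists c\ \phi(a,b,c)$. Then $X_a=[q]^V$, so $\{a\}\times V$ is shattered. ∎

**Claim 2.** *If $VC_q(C)\ge n/q+p\sqrt n+1$, then $\phi$ is positive.*

*Proof.* Let $F$ be a largest shattered set. Some encoded vector equals 1 on all of $F$, so $F$ lies in a single block. Write $F=\{a\}\times(T\cup\{t\})$ with $t\notin T$, so that $|T|\ge n/q+p\sqrt n$.

Any pattern on $T$, extended by a 1 at $t$, is realized by an encoded vector. That vector is nonzero on block $a$, so its restriction to the block belongs to $X_a$. Hence $X_a$ shatters $T$. By Theorem 3.1, every $b$ lies in $\mathcal L(v)$ for some $v\in X_a$. The definition of $X_a$ now gives $\forall b\,\exists c\ \phi(a,b,c)$. ∎

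Negative instances therefore have $VC_q(C)<n/q+2p\sqrt n=n/g_0$, where
$$g_0=\frac{q}{1+2qp/\sqrt n}\ \ge\ q-2q^2n^{1/d-1/2}.$$
Since $k\le p$, the circuit has $N=O(kpn)=O(n^{1+2/d})$ inputs. By (1), $q-g_0=o(N^{-\epsilon})$. So for large $k$, the gap $g_0$ exceeds $q-AN^{-\epsilon}$, and it also exceeds any given constant below $q$. ∎

## 5. APPROXIMATION IN AM

We recall the protocol of [17], which shows that the exponent in Theorem 4.1 is optimal. Merlin names a set that he claims is shattered, and Arthur asks him to realize a random pattern on it. Soundness comes from the $q$-ary Sauer–Shelah lemma of Karpovsky and Milman.

**Lemma 5.1** ([13]). *If $X\subseteq[q]^K$ and $VC_q(X)\le t$, then $|X|\le q^K\Pr[\mathrm{Bin}(K,1/q)\le t]$.*

*Proof.* Use induction on $K$; the cases $K=0$ and $t=-1$ are trivial. Let $X'$ be the projection of $X$ to the first $K-1$ coordinates. Let $X''\subseteq X'$ consist of the vectors all $q$ of whose extensions lie in $X$. Then $|X|\le(q-1)|X'|+|X''|$, while $VC_q(X')\le t$ and $VC_q(X'')\le t-1$. With $Y\sim\mathrm{Bin}(K-1,1/q)$, we get
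$$q^{-K}|X|\le(1-\tfrac1q)\Pr[Y\le t]+\tfrac1q\Pr[Y\le t-1]=\Pr[\mathrm{Bin}(K,1/q)\le t].\qquad∎$$

**Theorem 5.1.** *For every constant $A\ge0$, the problem $q$-ary VC dimension with gap $g=q-A\sqrt{(\log N)/N}$ is in AM.*

*Proof.* We may assume that $N$ is large, so that $g\ge1$. The circuit encodes at most $2^N$ vectors, so we reject if $K>N$. Otherwise Merlin sends $K$ distinct coordinates, Arthur sends a uniform pattern on them, and Merlin must name a vector with that pattern. On a positive instance he can always succeed.

On a negative instance, put $j=\lceil K/g\rceil\le K$. The dimension is at most $j-1$, so by Lemma 5.1 Merlin fails with probability at least
$$\Pr[\mathrm{Bin}(K,1/q)=j]\ \ge\ \frac{\exp\big(-K\cdot \mathrm{KL}(j/K\,\|\,1/q)\big)}{K+1}.$$
This is the standard estimate [6, Section 11.1], where
$$\mathrm{KL}(\alpha\|\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\le\frac{(\alpha-\beta)^2}{\beta(1-\beta)}.$$
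Since $|j/K-1/q|=O(1/K+\sqrt{(\log N)/N})$ and $K\le N$, the failure probability is at least $N^{-O(1)}$. Sending polynomially many independent patterns raises it above $1/2$. Finally, a constant-round protocol can be collapsed to AM [2]. ∎

The statement in [17] has $\log N$ in place of $\sqrt{\log N}$. Its proof treats a binomial deviation of order $\sqrt K\log K$ as having inverse polynomial probability, whereas Hoeffding's inequality bounds that probability by $\exp(-\Omega(\log^2K))$. We claim only the form above. Neither the threshold $q$ nor the exponent $1/2$ is affected.

## 6. AM-HARDNESS

As in [17], the collection will consist of the answerable challenges of an AM protocol, amplified so that negative instances have very few of them. Mossel and Umans amplify with dispersers of nearly optimal seed length. We instead use expander walks, followed by two applications of one counting lemma. The lemma is the argument of Guruswami, Umans and Vadhan [11], which builds on [19], applied to an additive version of folded Reed–Solomon codes [9].

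**Lemma 6.1.** *Let $p\ge n$ be prime, and let $B\subseteq\mathbb F_p^m$ with $|B|<(p/(nm))^m$. Then fewer than $p^m$ polynomials $f\in\mathbb F_p[Y]$ of degree less than $n$ satisfy*
$$(f(y),f(y+1),\dots,f(y+m-1))\in B\quad\text{for all }y\in\mathbb F_p.$$

*Proof.* Put $u=\lceil p/(nm)\rceil\le p$. Since $u^m>|B|$, some nonzero $m$-variate polynomial $Q$ over $\mathbb F_p$, of degree less than $u$ in each variable, vanishes on $B$. For $f$ as in the statement, $Q(f(Y),\dots,f(Y+m-1))$ vanishes on $\mathbb F_p$ and has degree at most $m(u-1)(n-1)<p$. It is therefore the zero polynomial.

Take $\alpha$ in the algebraic closure with $\alpha^p=\alpha+1$. Then $\alpha^{p^i}=\alpha+i$, so $\alpha$ has $p$ distinct conjugates and $f(\alpha)$ determines $f$. Moreover $f(\alpha+i)=f(\alpha)^{p^i}$, so $f(\alpha)$ is a root of $Q(Z,Z^p,\dots,Z^{p^{m-1}})$. By uniqueness of base-$p$ expansions, this polynomial is nonzero and has degree less than $p^m$. ∎

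For a constant $0<\eta<1$, an *$(r,w,\eta)$-protocol* is an AM predicate with challenges of $r\ge|x|$ bits and answers of $w$ bits, in which a negative instance has at most $2^{(1-\eta)r}$ answerable challenges. Here and below, $x$ is assumed to be sufficiently long.

Every language in AM has such a protocol for some $\eta$, by the following standard fact about expander walks [1, 12]. There are constants $\Delta$ and $\lambda<1$ and, for each even $m$, a $2^\Delta$-regular graph on $\{0,1\}^m$ with neighbors computable in time polynomial in $m$. In this graph, an $\ell$-step random walk from a uniform start stays inside any given set of density at most $1/2$ with probability at most $\lambda^\ell$. Pad the original challenges to an even length $m\ge|x|$, and require answers at all vertices of an $m$-step walk. This gives $r=(1+\Delta)m$ and error $\lambda^m=2^{-\Omega(r)}$.

**Lemma 6.2.** *Suppose that $L$ has an $(r,w,\eta)$-protocol. Fix any $q\ge2$ and a rational $c>1/\eta$, and let $n=n(|x|)$ be polynomially bounded and efficiently computable. Then $L$ has a protocol with challenges in $[q]^n$ and answers of $O((nr)^cw)$ bits, in which all challenges are answerable if $x\in L$, and at most $4^r$ are answerable if $x\notin L$.*

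*Proof.* Put $t=\lceil c\log(2nr)\rceil$ and $m=\lceil r/t\rceil$, and take a prime $p$ with $2^t<p<2^{t+1}$. Note that $p>\max(n,q)$ and $t=\Theta(\log r)$. Define $\pi:\mathbb F_p^m\to\{0,1\}^r$ by concatenating the $t$ low-order bits of the coordinates and keeping the first $r$ bits. Each string has at most $2^m2^{mt-r}\le(2p)^m2^{-r}$ preimages.

Read a challenge in $[q]^n$ as the coefficients of a polynomial $f\in\mathbb F_p[Y]$. An answer to it consists of answers to the $p$ old challenges $\pi(f(y),\dots,f(y+m-1))$, for $y\in\mathbb F_p$. Its length is $pw=O((nr)^cw)$, and it always exists if $x\in L$.

If $x\notin L$, let $B$ be the preimage under $\pi$ of the set of answerable old challenges. Then $|B|\le(2p)^m2^{-\eta r}<(p/(nm))^m$, because
$$m\log(2nm)\le(r/t+1)\log(2nr)\le r/c+O(\log r)<\eta r.$$
By Lemma 6.1, fewer than $p^m\le2^{(t+1)(r/t+1)}\le4^r$ new challenges are answerable. ∎

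**Theorem 6.1.** *For every $q\ge 2$ and every constant $\epsilon>0$, the problem $q$-ary VC dimension with gap $N^{1-\epsilon}$ is AM-hard.*

*Proof.* Let $L\in\mathrm{AM}$, and let $\delta$ be the reciprocal of a large integer. Start with an $(r_0,w_0,\eta_0)$-protocol for $L$. Apply Lemma 6.2 over the binary alphabet, with new challenge length $r=r_0^2$. A negative instance now has at most $4^{\sqrt r}$ answerable challenges. So we have an $(r,w,\eta)$-protocol with $w$ polynomial and $\eta>1/(1+\delta)$.

Apply Lemma 6.2 again, over $[q]$, with $c=1+\delta$ and $n=(r^2w)^{1/\delta}$. The answers now have $O(n^{1+2\delta})$ bits. Let $C((v,z),i)$ be $v_i$ if $z$ answers the challenge $v\in[q]^n$, and 0 otherwise. This circuit has $N=O(n^{1+2\delta})$ inputs.

If $x\in L$, then $C$ encodes all of $[q]^n$, and $VC_q(C)=n$. If $x\notin L$, then $C$ encodes at most $4^r+1$ vectors, and $VC_q(C)\le2r+1=O(n^\delta)$. With $K=n$, the gap is $\Omega(n^{1-\delta})=\Omega(N^{(1-\delta)/(1+2\delta)})$, which exceeds $N^{1-\epsilon}$ when $\delta$ is small enough. ∎
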